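# Exact Recovery of Overlapping Kernels: Greedy Multiple Kernel Learning without Coherence Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of identifying which kernels in a dictionary generated a single response vector. Sindhwani and Lozano gave a coherence condition for exact recovery by a greedy method on noiseless data. No condition of that kind can distinguish between universal kernels, each of which fits every response. In this paper, we show that for Gaussian process or random-sign targets, coherence conditions can be dropped. For every dictionary, support and choice of weights, a polynomial-time greedy method recovers the support from noisy data once the true model is far enough, in Bhattacharyya distance, from all models that omit a good kernel. With $N$ kernels, $s$ good ones, $l$ examples and bounded signal-to-noise ratio, a distance of $\min\{N^2,(sl)^{2/3}(\log N)^{1/3}\}$ suffices, up to logarithmic factors. Lower bounds show that every method needs this distance to be large, that a threshold in terms of $N$ alone must be polynomial, and that recovery is NP-hard if only $s$-sparse models are required to be far.

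## 1 Introduction

Sparse multiple kernel learning (MKL) fits a predictor from a few kernels of a large dictionary, and the selected kernels often matter as much as the predictor. Sindhwani and Lozano [21] proposed a greedy method for this task, MKL-GOMP. Their main result, Theorem 2, asserts exact recovery from noiseless data when a coherence matrix has norm below one. They left the stochastic setting open.

That condition descends from those for OMP [23] and its group versions [19, 9]. It requires the good function spaces to be poorly approximated by the others, as does the consistency theory of $l_1$-MKL [2]. Later work has relaxed this in several ways. Random supports and coefficients allow weaker coherence bounds [3]. Random supports also allow prediction for arbitrary linear designs [5], while worst-case sparse least squares faces a conditional barrier in the condition number [18]. The results of [11] identify the support of a regularized solution, which need not be the true support. None of these selects among kernels whose Gram matrices share the same range, as Gaussian or Sobolev kernels do.

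Such kernels can be told apart by the covariances they induce. Support recovery from covariances is understood for rank-one dictionaries observed in many independent replicates [10, 6]. Kernel alignment [8] is a related moment method. The classical asymptotics of variance components fix the number of kernels [16]. Greedy maximization of the marginal likelihood is well established in practice [22, 1], but this likelihood is not concave. The general guarantee for hill climbing in [25] needs a number of replicates proportional to the dimension, whereas in MKL there is one response vector.

Our contributions are as follows. We prove that greedy selection attains nearly the likelihood of the true weights from one response vector, with no assumption on the ranks, spectra or mutual angles of the kernels. We deduce exact recovery under an identifiability margin alone, and we give statistical and computational lower bounds for this margin. To our knowledge, no earlier polynomial-time guarantee covers arbitrary overlapping kernels. We close with nested Sobolev spaces, where our results locate the exact boundary of consistent selection.

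## 2 Learning Over an Overlapping RKHS Dictionary

Let $K_1,\dots,K_N$ be the $l\times l$ Gram matrices, normalized so that $\operatorname{tr}K_j\le l$. Suppose two sets of kernels each have an invertible sum. Then each set generates every $y\in\mathbb R^l$, so no algorithm recovers both supports for all targets. A recovery theorem for universal kernels must therefore restrict the target.

We use the model in which the refitting step of MKL-GOMP is a posterior mean. Call $\gamma\in\mathbb R^N$ *admissible* if $\gamma\ge0$ and $\sum_j\gamma_j\le\tau$. For an unknown admissible $\gamma^*$ with support $\mathcal G$, where $|\mathcal G|\le s\le N$, we observe
$$y=\sum_{j\in\mathcal G}\mathbf f_j+\xi,\qquad \mathbf f_j\sim\mathcal N(0,\gamma_j^*K_j),\quad \xi\sim\mathcal N(0,I), \tag{1}$$
with all terms independent. Thus $y\sim\mathcal N(0,\Sigma^*)$, where $\Sigma(\gamma)=I+\sum_j\gamma_jK_j$ and $\Sigma^*=\Sigma(\gamma^*)$. The noise has been scaled to unit variance, and noise may be added to noiseless data. The bounds $\tau>0$ and $s\ge1$ are known. The dictionary, support and weights are deterministic and otherwise arbitrary.

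The Bhattacharyya distance between centered Gaussian densities $p,p'$ with covariances $\Sigma,\Sigma'$ is
$$D(\Sigma,\Sigma')=-\log\int\sqrt{pp'}=\tfrac12\log\det\tfrac{\Sigma+\Sigma'}2-\tfrac14\log\det\Sigma-\tfrac14\log\det\Sigma' .$$
The *margin* of a good kernel $j$ is
$$\Delta_j=\min\{D(\Sigma(\gamma),\Sigma^*):\ \gamma\text{ admissible},\ \gamma_j=0\}. \tag{2}$$
It is positive exactly when no admissible model without kernel $j$ reproduces the law of $y$.

## 3 Multiple Kernel Learning with Likelihood Pursuit

Put $V_0=I$ and $V_j=I+\tau K_j$. The admissible covariances are the mixtures $\Sigma_\pi=\sum_{j=0}^N\pi_jV_j$, where $\pi$ is a probability vector. Let $\pi^*$ correspond to $\gamma^*$, so that $\pi^*_j=\gamma^*_j/\tau$ for $j\ge1$. Our objective is
$$\Phi(\pi)=y^T\Sigma_\pi^{-1}y+\log\det\Sigma_\pi,\qquad \Phi^*=\Phi(\pi^*).$$
The first term is the optimal regularized least squares value for the combined kernel. The second penalizes a kernel for its ability to fit other responses. One Cholesky factorization gives both.

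A step of size $\epsilon$ toward kernel $j$ is $\pi^{+j}=(\pi+\epsilon e_j)/(1+\epsilon)$. For $J\subseteq[N]$, let
$$F_J(\pi)=\Phi(\pi)-\rho\sum_{j\in J\cup\{0\}}\log\pi_j ,$$
with the last term omitted when $\rho=0$.

---

► *Input*: $y$, $\{K_j\}$, $\tau$, $s$, and a confidence parameter $\delta\in(0,1)$

► *Output*: selected kernels $\hat{\mathcal G}$ and a covariance $\hat\Sigma$

► **for** $J=[N]$ and for each $J=[N]\setminus\{j\}$

1. *Initialization*: start from $\pi^{(0)}$.
2. *Kernel Selection*: repeat $m$ times: replace $\pi$ by the $\pi^{+i}$, $i\in J\cup\{0\}$, that minimizes $F_J$.
3. *Recording*: let $\pi_J$ be the iterate with the smallest $\Phi$, and set $\Phi_J=\Phi(\pi_J)$.

► Return $\hat{\mathcal G}=\{j:\Phi_{[N]\setminus\{j\}}-\Phi_{[N]}>2R\}$ and $\hat\Sigma=\Sigma_{\pi_{[N]}}$.

---

Let $P=l(1+\tau)$, $L=\log(8sP/\delta)$ and $U=20sPL$. We use either of two parameter settings. Setting I requires $L\log(N+1)\le sP$.

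| | Setting I (large dictionary) | Setting II (moderate dictionary) |
|---|---|---|
| $\pi^{(0)}$ | $e_0$ | uniform on $J\cup\{0\}$ |
| $\epsilon$ | $\frac18\big(L\log(N+1)/(sP)\big)^{1/3}$ | $1/U$ |
| $m$ | $\lceil 8L\log U/\epsilon\rceil$ | $\lceil NU^2\rceil$ |
| $t$ | $m\log(N+1)+L$ | $(N+2)\log(2NU^3)+L$ |
| $\rho$ | $0$ | $32t$ |
| $R$ | $8L\epsilon U+17Lt/\epsilon$ | $40L\rho N$ |

Since $\log U\le2L$, the two thresholds satisfy, with universal constants,
$$R_{\rm I}=O\big(L^{7/3}(sP)^{2/3}\log^{1/3}(N+1)\big),\qquad R_{\rm II}=O\big(N^2L(L+\log N)\big). \tag{3}$$

**Remarks:** The algorithm uses $O(N^2m)$ factorizations, which is polynomial in $l,N,\tau$ and $\log(1/\delta)$. Unlike MKL-GOMP, it may select a kernel repeatedly, and the weight of an early mistake decays geometrically. The update is the relaxed greedy step familiar from mixture estimation [17]. The logarithmic penalty was used in [7] to keep variance estimates away from zero.

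## 4 Theoretical Analysis

We first show that the greedy runs optimize well although $\Phi$ is not convex. We then derive exact recovery, and finally examine how far its condition could be weakened. All proofs are in the supplementary material.

### 4.1 Likelihood Bounds

**Theorem 1.** *Under (1), in either setting, the following hold for all $N+1$ runs with probability at least $1-\delta$:*

*(a) if $J\supseteq\mathcal G$, then $\Phi_J\le\Phi^*+R$;*

*(b) $\Phi_J\ge\Phi^*+4D(\Sigma_{\pi_J},\Sigma^*)-R$.*

*In particular, $D(\hat\Sigma,\Sigma^*)\le R/2$.*

The idea is as follows. Let $b_1,\dots,b_l$ be the eigenvalues of $\Sigma_\pi^{-1}\Sigma^*$. Moving toward $\pi^*$ lowers $\mathbb E\Phi$ at the rate $\sum_a(b_a-1)^2$. Up to a factor $O(L)$, this dominates the expected gap $\sum_a(b_a-1-\log b_a)$, so $\mathbb E\Phi$ is weakly quasi-convex in the sense of [12].

The difficulty with one sample is that a few large $b_a$ can dominate the gradient, which then does not concentrate. We prove a one-sided inequality for a finite step, in which these directions have a bounded cost. In Setting II the penalty absorbs that cost. Part (b) is the usual minimum-complexity argument [4].

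### 4.2 Exact Recovery Conditions in Noisy Settings

We can now state our main result.

**Theorem 2.** *For every dictionary and every admissible $\gamma^*$ with at most $s$ nonzero entries, with probability at least $1-\delta$,*
$$\{j\in\mathcal G:\Delta_j>R\}\ \subseteq\ \hat{\mathcal G}\ \subseteq\ \mathcal G .$$
*In particular, the good kernels are recovered exactly if $\min_{j\in\mathcal G}\Delta_j>R$.*

The exclusion of bad kernels thus needs no condition at all. The target also need not be Gaussian.

**Proposition 3.** *Let $K_j=X_jX_j^T$ and $\mathbf f_j=\sqrt{\gamma_j^*}X_j\zeta_j$, where the entries of the $\zeta_j$ are independent, centered, of unit variance and uniformly sub-Gaussian. Replace $U$ by $CU$, and the resulting $t$ by $CL^2t$, where $C$ depends only on the sub-Gaussian norm. Then Theorems 1 and 2 hold, with $R$ larger by a factor $O(L^2)$.*

This covers random signs on any feature expansion.

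To compare with earlier conditions, note that the exact recovery conditions of [23, 9], for orthonormal blocks, imply two things. The good ranges are linearly independent, and no bad range lies in their sum. Comparing ranges then gives $\Delta_j>0$ for all good $j$. The converse fails, since the margins can grow polynomially in $l$ when all ranges coincide (Section 5).

Our theorem does not subsume those conditions. It needs a random target, and the margins of low-rank kernels can be smaller than $R$.

A signal-strength condition such as $\Delta_j>R$ is also needed for Theorem 2 of [21], read literally. Take $l=2$, $\lambda=\frac12$, good kernels $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$, and the bad kernel $I/4$. The coherence of [21] is at most $\sqrt{24/25}<1$. On $y=(4,1)$, MKL-GOMP selects the first kernel and leaves the residual $(2,1)$. The second good kernel then scores $2.75$, while the bad one scores $3$.

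### 4.3 Lower Bounds

Say that a possibly randomized selection rule has *level $\delta$* if, for every admissible $\gamma$ and every $j$ with $\gamma_j=0$, it selects $j$ with probability at most $\delta$. Our algorithm with $s=N$ has level $\delta$.

**Theorem 4.** *Under (1):*

*(a) If a rule of level $\delta$ selects $j\in\mathcal G$ with probability at least $1-\delta$, then $\Delta_j\ge\frac12\log\frac1{4\delta}$.*

*(b) For every odd $N\ge3$ there is a dictionary, with $l=N-1$ and $\tau=2$, on which every rule of level $1/10$ fails in the following sense. For some admissible $\gamma^*$, it misses a kernel with $\Delta_j\ge\sqrt N/900$ with probability above $1/2$.*

*(c) Let $\Delta_j^{(s)}$ be the minimum in (2) over $s$-sparse $\gamma$ only, and fix $c\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm recovers $\mathcal G$ with probability $2/3$ on all instances with $\tau=1$, $N\le l^c$ and $\min_{j\in\mathcal G}\Delta^{(s)}_j\ge l^{1-c}$.*

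By (a), the margin limits every method on every dictionary. By (b), polynomial dependence on $N$ in $R_{\rm II}$ is unavoidable. By (c), an efficient method cannot make do with separation from $s$-sparse models, even when $s$ is known.

## 5 An Example: Nested Sobolev Spaces

Let $K_j$ have eigenvalues $l\,a^{-\alpha_j}/\zeta(\alpha_j)$, $a=1,\dots,l$, in a common basis. Here $\alpha_j>1$ and $\zeta$ is the Riemann zeta function. These are discretized Sobolev kernels of different orders. Each is invertible, so no guarantee that is uniform over targets can tell two supports apart.

**Corollary 5.** *Fix $\tau$, good exponents $\alpha_1<\dots<\alpha_s$, their positive weights, and $\eta>0$. Suppose every other exponent is at distance at least $\eta$ from each good one. Put $\theta=(1-2(\alpha_s-\alpha_1))/\alpha_1$ and $\delta=1/l$, and fix $\nu>0$.*

*(a) If $\theta>0$, then for large $l$ we have $\min_{j\in\mathcal G}\Delta_j\ge c\,l^\theta$, with $c>0$ independent of $l$ and $N$. Hence $\Pr(\hat{\mathcal G}=\mathcal G)\to1$ in Setting II if $N\le l^{\theta/2-\nu}$, and in Setting I if $\log(N+1)\le l^{3\theta-2-\nu}$.*

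*(b) If $\theta<0$, no rule whose level tends to zero recovers $\mathcal G$ with probability tending to one.*

The boundary $\alpha_s-\alpha_1=\frac12$ is the classical one for equivalence of Gaussian measures [14]. The corollary reaches it in polynomial time with a growing dictionary, by an algorithm that does not use the common eigenbasis.

## 6 Conclusion

For random targets, an identifiability margin is enough for exact greedy kernel selection, and the kernels may overlap completely. Our thresholds are not known to be tight. It remains open to close the gap between $\sqrt N$ and $N^2$, and to decide whether $P$ in $R_{\rm I}$ can be replaced by an effective dimension. We have not optimized constants or run experiments.

## Supplementary Material

### A Preliminaries

Every $V_j$ and every $\Sigma_\pi$ is $\succeq I$ and has trace at most $P$. Also $L\ge2$ and $U\ge40$. Put $\kappa=1/(8L)$.

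Let $S$ be the support of $\pi^*$, so $|S|\le 2s$. Write $K_j=X_jX_j^T$, $T_0=I$ and $T_j=[\,I,\ \sqrt\tau X_j\,]$, so that $T_jT_j^T=V_j$. Splitting the noise into independent pieces, we may write
$$y=\sum_{j\in S}\sqrt{\pi_j^*}\,T_jz_j ,$$
where $z=(z_j)_{j\in S}$ is standard Gaussian.

Let $Y=\sum_{j\in S}\|T_jz_j\|^2$. By Cauchy–Schwarz, $\|y\|^2\le Y$. The variable $Y$ is a nonnegative combination of independent $\chi_1^2$ variables with total weight at most $2sP$, so $\mathbb Ee^{Y/(8sP)}\le e^{1/2}$. Hence the event $\Omega=\{Y\le8sPL\}$ has probability at least $1-\delta/4$. On $\Omega$,
$$Y+18sP\le U,\qquad 2Y+P\le U,\qquad 0\le\Phi(\pi)\le U\ \text{ for all }\pi. \tag{4}$$

For $0<\lambda\le\frac12$ and $x\ge-1$, define $g_\lambda(x)=\lambda^{-1}\log(1+\lambda x)$. This function is increasing and 2-Lipschitz, and $x-\lambda x^2\le g_\lambda(x)\le x$. If $A\succeq-I$ is a fixed symmetric matrix, then $\mathbb Ee^{-\lambda z^TAz/2}=\det(I+\lambda A)^{-1/2}$. Markov's inequality gives
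$$\Pr\big(z^TAz\ge\operatorname{tr}g_\lambda(A)-2t/\lambda\big)\ge1-e^{-t}. \tag{5}$$

### B Two Inequalities at a Fixed Point

Fix a deterministic $\pi$, and put
$$W=\Sigma_\pi^{-1},\qquad \tilde V_j=W^{1/2}V_jW^{1/2},\qquad B=\sum_j\pi_j^*\tilde V_j,\qquad \beta=\max\{1,\|B\|\}.$$
The eigenvalues $b_1,\dots,b_l$ of $B$ lie in $[1/P,P]$.

Let $M$ be the block row matrix with blocks $\sqrt{\pi_j^*}\,W^{1/2}T_j$, $j\in S$. Then $W^{1/2}y=Mz$ and $MM^T=B$. Put $H=M^TM$, whose nonzero eigenvalues are the $b_a$, and let $\Pi=M^TB^{-1}M$ be the projection onto its range. Then
$$\Phi(\pi)-\Phi^*=z^T(H-\Pi)z-\sum_a\log b_a. \tag{6}$$

**Lemma 6.** *With probability at least $1-e^{-t}$, $\ \Phi(\pi)-\Phi^*\ge4D(\Sigma_\pi,\Sigma^*)-4t$.*

*Proof.* Apply (5) to $H-\Pi$ with $\lambda=\frac12$. Then use (6) and the identity $\sum_a\big(2\log\frac{1+b_a}2-\log b_a\big)=4D(\Sigma_\pi,\Sigma^*)$. ∎

**Lemma 7.** *Let $0<\epsilon\le\frac18$. With probability at least $1-e^{-t}$,*
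$$\sum_j\pi_j^*\big[\Phi(\pi)-\Phi(\pi^{+j})\big]\ \ge\ \epsilon\kappa\big(\Phi(\pi)-\Phi^*\big)-\epsilon^2(Y+18sP)-2t\min\{1,8\epsilon\beta\}.$$

*Proof.* **Step 1: reduction to a quadratic form.** Put $\tilde y=Mz$ and $\bar V_j=\tilde V_j(I+\epsilon\tilde V_j)^{-1}$. Since $(I+\epsilon\tilde V_j)^{-1}=I-\epsilon\bar V_j$,
$$\Phi(\pi)-\Phi(\pi^{+j})=\epsilon\,\tilde y^T\big((1+\epsilon)\bar V_j-I\big)\tilde y-\log\det\frac{I+\epsilon\tilde V_j}{1+\epsilon}.$$
We have $(1+\epsilon)(1+\epsilon(b-1))\ge(1-\epsilon^2)(1+\epsilon b)$ for $b\ge0$. With concavity of $\log\det$, this gives
$$\sum_j\pi_j^*\log\det\frac{I+\epsilon\tilde V_j}{1+\epsilon}\le\sum_a\log\frac{1+\epsilon b_a}{1+\epsilon}\le\epsilon\sum_ag_\epsilon(b_a-1)+2\epsilon^2P .$$

Let $E$ be block diagonal with blocks $\epsilon T_j^TWT_j$, $j\in S$. Then $\sum_j\pi_j^*\bar V_j=M(I+E)^{-1}M^T$. Since $W\preceq I$, we have $\operatorname{tr}E\le2\epsilon sP$ and $z^TEz\le\epsilon Y$. Define
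$$A=H(I+E)^{-1}H-H+E-\kappa(H-\Pi).$$
Using $(1+\epsilon)\bar V_j\succeq\bar V_j$ and (6), the left side of the lemma is at least
$$\epsilon\kappa\big(\Phi(\pi)-\Phi^*\big)-\epsilon^2(Y+2P)+\epsilon\Big[z^TAz+\sum_a\big(\kappa\log b_a-g_\epsilon(b_a-1)\big)\Big]. \tag{7}$$

**Step 2: two lower bounds on $A$.** For any symmetric $\Psi$, completing the square gives
$$H(I+E)^{-1}H\succeq H\Psi+\Psi H-\Psi(I+E)\Psi .$$
Taking $\Psi=I$ shows $A\succeq(1-\kappa)H-I\succeq-I$, so (5) applies to $A$.

Next take $\Psi=\min(H,2)$, defined spectrally. Since $3b-4\ge2(b-1)$ for $b\ge2$, we obtain $A+\Psi E\Psi\succeq\varphi(H)$, where
$$\varphi(0)=0,\qquad \varphi(b)=(\min\{b,2\}-\kappa)(b-1)\ge-\tfrac14\quad(b>0).$$
Adding $\Psi E\Psi$ to $A$ does not decrease any ordered eigenvalue, and it increases their sum by at most $4\operatorname{tr}E$. As $g_\lambda$ is increasing and 2-Lipschitz,
$$\operatorname{tr}g_\lambda(A)\ge\operatorname{tr}g_\lambda(A+\Psi E\Psi)-8\operatorname{tr}E\ge\sum_ag_\lambda(\varphi(b_a))-16\epsilon sP. \tag{8}$$

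**Step 3: a scalar inequality.** Take $\lambda=\max\{\epsilon,1/(8\beta)\}\le\frac18$. We claim that for $1/P\le b\le\beta$,
$$g_\lambda(\varphi(b))+\kappa\log b\ge g_\epsilon(b-1). \tag{9}$$

Suppose $b\le2$. The quantity $b-1-\log b$ is at most $(b-1)^2$ if $b\ge\frac12$, and at most $\log P\le4L(b-1)^2$ otherwise. Also $\lambda\varphi(b)^2\le\frac12(b-1)^2$. So the left side of (9) is at least
$$(b-1)+(b-1)^2-\kappa(b-1-\log b)-\tfrac12(b-1)^2\ \ge\ b-1\ \ge\ g_\epsilon(b-1).$$

Suppose $b>2$. Then $\varphi(b)\ge\frac32(b-1)$ and $\log b>0$. If $\lambda=\epsilon$, monotonicity gives (9). Otherwise $\lambda b\le\frac18$, and $g_\lambda(\frac32(b-1))\ge\frac32\cdot\frac{13}{16}(b-1)\ge b-1$. This proves (9).

By (5), (8) and (9), the bracket in (7) is at least $-16\epsilon sP-2t/\lambda$ with probability at least $1-e^{-t}$. Since $\epsilon/\lambda=\min\{1,8\epsilon\beta\}$, the lemma follows. ∎

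### C Proof of Theorem 1

In each setting we choose a deterministic set of at most $e^{t-L}$ points. We work on the event that $\Omega$ holds and that Lemmas 6 and 7 hold at all these points. This event has probability at least $1-\delta/4-2e^{-L}\ge1-\delta$.

When $J\supseteq\mathcal G$, every index in $S$ is available. The greedy step then decreases $F_J$ by at least the $\pi^*$-average of the decreases.

**Setting I.** Take all points reachable from $e_0$ in at most $m$ steps. Since $e_0^{+0}=e_0$, there are at most $(N+1)^m$ of them. Part (b) follows from Lemma 6 and $4t\le R$.

If $J\supseteq\mathcal G$, Lemma 7 and (4) give
$$\Phi(\pi^{(i+1)})-\Phi^*\le(1-\epsilon\kappa)\big(\Phi(\pi^{(i)})-\Phi^*\big)+\epsilon^2U+2t .$$
Iterating proves (a):
$$\Phi_J-\Phi^*\le e^{-\epsilon\kappa m}U+\frac{\epsilon^2U+2t}{\epsilon\kappa}\le1+8L\epsilon U+\frac{16Lt}\epsilon\le R .$$

**Setting II.** In the run on $J$, every iterate has $\pi_j\ge e^{-\epsilon m}/(N+1)$ for $j\in J\cup\{0\}$. Divide the range of each $\log\pi_j$ into intervals of length $\epsilon^2$. From each resulting cell that contains a probability vector, choose one. This gives at most $(2NU^3)^{N+1}$ points per run, and at most $e^{t-L}$ in total.

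Suppose $\pi$ and $\pi'$ agree coordinatewise within a factor $e^{\epsilon^2}$. Then so do $\pi^{+j}$ and $\pi'^{+j}$, and the covariances agree within the same factor in the semidefinite order. By (4),
$$|\Phi(\pi)-\Phi(\pi')|\le\epsilon^2(2Y+l)\le\epsilon,\qquad |F_J(\pi)-F_J(\pi')|\le\epsilon+\rho\epsilon^2(N+1). \tag{10}$$
Likewise, $4D(\cdot,\Sigma^*)$ changes by at most $3\epsilon^2l\le\epsilon$. Part (b) follows from Lemma 6, since $4t+2\epsilon\le R$.

For (a), let $\pi$ be a chosen point for a run with $J\supseteq\mathcal G$. We have $\|\tilde V_j\|\le\min\{1/\pi_j,P\}$ and $\epsilon P\le1$. The step toward $j$ therefore decreases $-\sum_i\log\pi_i$ by
$$\log(1+\epsilon/\pi_j)-(|J|+1)\log(1+\epsilon)\ \ge\ \tfrac\epsilon2\|\tilde V_j\|-(N+1)\epsilon .$$
Since $\sum_j\pi_j^*\|\tilde V_j\|\ge\|B\|\ge\beta-1$, the $\pi^*$-average of this decrease is at least $\epsilon\beta/2-(N+2)\epsilon$. Multiplied by $\rho=32t$, its first term cancels the term $16t\epsilon\beta$ in Lemma 7. Using $\epsilon U=1$, we get
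$$\sum_j\pi_j^*\big[F_J(\pi)-F_J(\pi^{+j})\big]\ge\epsilon\big[\kappa(\Phi(\pi)-\Phi^*)-1-\rho(N+2)\big].$$

We transfer this to the iterates by (10). As $\epsilon\le1/40$ and $\rho\ge64$,
$$F_J(\pi^{(i)})-F_J(\pi^{(i+1)})\ge\epsilon\big[\kappa(\Phi(\pi^{(i)})-\Phi^*)-4\rho N\big].$$
Now $F_J\ge0$, $F_J(\pi^{(0)})\le U+\rho(N+1)\log(N+1)$ and $\epsilon m\ge NU$. Summing over $i<m$ gives
$$\kappa(\Phi_J-\Phi^*)\le4\rho N+1+\rho(N+1)/U\le5\rho N ,$$
which is (a).

The bound on $D(\hat\Sigma,\Sigma^*)$ follows from (a) and (b) with $J=[N]$. ∎

### D Proofs of Theorem 2 and Proposition 3

*Theorem 2.* On the event of Theorem 1, $|\Phi_{[N]}-\Phi^*|\le R$. If $j\notin\mathcal G$, then $\Phi_{[N]\setminus\{j\}}\le\Phi^*+R$, so $j$ is not selected. If $j\in\mathcal G$, then $\Phi_{[N]\setminus\{j\}}\ge\Phi^*+4\Delta_j-R$. The test statistic is then at least $4\Delta_j-2R$, which exceeds $2R$ when $\Delta_j>R$. ∎

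*Proposition 3.* Gaussianity of $z$ was used only for the bound on $Y$ and for (5). The Hanson–Wright inequality [20] states that, for fixed symmetric $A$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$|z^TAz-\operatorname{tr}A|\le C_0\big(\|A\|_F\sqrt t+\|A\|\,t\big),$$
where $C_0$ depends only on the sub-Gaussian norm. It gives $Y=O(sPL)$ with probability at least $1-\delta/4$, and hence (4) with $CU$ in place of $U$.

We applied (5) only to matrices with $-I\preceq A\preceq3P^2I$. Let $h=g_{\lambda/2}$. For an eigenvalue $x$ of $A$ and $w=\lambda x$,
$$\lambda\big(h(x)-g_\lambda(x)\big)=\log\Big(1+\frac{w^2}{4(1+w)}\Big)\ge c\min\{w^2,1\},\qquad \lambda|h(x)|\le4L\min\{|w|,1\},$$
with a universal $c>0$. Therefore
$$\operatorname{tr}h(A)-\operatorname{tr}g_\lambda(A)\ge\frac{c\lambda}{16L^2}\|h(A)\|_F^2,\qquad \|h(A)\|\le4L/\lambda .$$
Apply Hanson–Wright to $h(A)\preceq A$, and then the arithmetic–geometric mean inequality. With probability at least $1-e^{-t}$, we get $z^TAz\ge\operatorname{tr}g_\lambda(A)-2CL^2t/\lambda$. This is (5) with the enlarged $t$ in the deviation, and the rest of the proof is unchanged. ∎

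### E Proof of Theorem 4

For diagonal covariances, $D$ is a sum over coordinates. For scalar variances,
$$\frac14\Big(\frac{x-x'}{x+x'}\Big)^2\le D(x,x')\le\frac{(x-x')^2}{16xx'}. \tag{11}$$

**(a)** Let $\gamma$ attain the minimum in (2). Split $\int\sqrt{p_{\gamma^*}p_\gamma}$ according to whether $j$ is selected, and apply Cauchy–Schwarz to each part. This gives $e^{-\Delta_j}\le2\sqrt\delta$.

**(b)** We use the mixture method [15]. Write $N=2n+1$ and $l=2n$, and index the coordinates by $a$ and $a'$ for $a\in[n]$. The dictionary consists of
$$l\,e_ae_a^T,\qquad \tfrac l2\big(e_ae_a^T+e_{a'}e_{a'}^T\big)\quad(a\in[n]),\qquad K_\star=\sum_ae_{a'}e_{a'}^T .$$
The covariance $2I$ is admissible without $K_\star$.

Let $u=n^{-1/4}/2$. For $\omega\in\{\pm1\}^n$, give weight $1$ to $K_\star$ and weight $(1+2u\omega_a)/l$ to $l\,e_ae_a^T$. These weights are admissible. The variances are $2(1+u\omega_a)$ at $a$ and $2$ at $a'$.

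Every model without $K_\star$ has variance at $a$ at least as large as at $a'$. By (11), each pair with $\omega_a=-1$ contributes at least $u^2/64$ to $\Delta_\star$. For at least half of all $\omega$, therefore, $\Delta_\star\ge\sqrt n/512\ge\sqrt N/900$.

The uniform mixture over $\omega$ has $\chi^2$-divergence from $\mathcal N(0,2I)$ equal to
$$\Big(\tfrac12(1-u^2)^{-1/2}+\tfrac12(1+u^2)^{-1/2}\Big)^n-1\le(1+u^4)^n-1\le e^{1/16}-1 .$$
Its total variation distance is thus below $0.13$. A rule of level $1/10$ selects $K_\star$ with average probability at most $0.23$. For some $\omega$ with the stated margin, this probability is at most $0.46$.

**(c)** Satisfiability reduces parsimoniously to exact cover by 3-sets [13]. By [24], finding an exact cover that is promised to be unique is therefore impossible in randomized polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

Given such an instance with triples $S_1,\dots,S_N\subseteq[3s]$, let $K_j=s\operatorname{diag}(1_{S_j})\otimes I_q$ and $l=3sq$. Weights $1/s$ on the exact cover give $\Sigma^*=2I$, so $y$ can be sampled without knowing the cover.

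Any other collection of at most $s$ triples misses an element. The corresponding $q$ coordinates have variance $1$, so $\Delta_j^{(s)}\ge q/36$ by (11). A polynomially large $q$ gives $q/36\ge l^{1-c}$ and $N\le l^c$. Recovering $\mathcal G$ then finds the cover. ∎

### F Proof of Corollary 5

**(a)** Fix a good index $i$ and put $u_j=2^{-\alpha_j}$. There is an $r>0$, independent of $l$ and $N$, with $|u_j-u_i|\ge r$ for all $j\ne i$. The polynomial
$$p(u)=\big(r^2-(u-u_i)^2\big)\prod_{j\in\mathcal G\setminus\{i\}}(u-u_j)^2=\sum_{h=0}^{2s}p_hu^h$$
is positive at $u_i$, zero at the other good $u_j$, and nonpositive at every bad $u_j$.

Let $\gamma$ be admissible with $\gamma_i=0$. Let $x_a$ and $x_a^*$ be the eigenvalues of $\Sigma(\gamma)$ and $\Sigma^*$, and put $d=l^{1/\alpha_1}$. For large $l$ we have $2^{2s+1}d\le l$. For each odd $a\in[d,2d]$,
$$\sum_hp_h\big(x^*_{2^ha}-x_{2^ha}\big)=\sum_j(\gamma_j^*-\gamma_j)\frac{l\,a^{-\alpha_j}}{\zeta(\alpha_j)}\,p(u_j)\ \ge\ c_1d^{-(\alpha_i-\alpha_1)} .$$
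So the two variances differ by at least $c_2d^{-(\alpha_i-\alpha_1)}$ at one of the coordinates $2^ha$. At these coordinates $x^*\le1+\tau$, and different odd $a$ give different coordinates. By (11),
$$\Delta_i\ge c\,d^{1-2(\alpha_i-\alpha_1)}\ge c\,l^\theta .$$
The recovery claims follow from (3) and Theorem 2.

**(b)** Set $\gamma_s=0$ and keep the other true weights. By (11), $\Delta_s\le C\sum_{a\ge1}a^{-2(\alpha_s-\alpha_1)}$, which is finite and independent of $l$ when $\theta<0$. The claim follows from Theorem 4(a). ∎
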